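\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\bt}{\mathbf t}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Rem}{\noindent\textbf{\textit{Remark:}} }

\title{The continuum limit of Euler's elastica regularization\\ with a variational discrete curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the limits of finite difference approximations of the Euler's elastica image regularizer as the pixel size tends to zero. When the discrete curvature is the gradient of the digital total variation, and the smoothing parameter is small enough, we prove that the energies $\Gamma$-converge to the relaxed elastica functional on all of $L^1$. No stabilizing term, gradient bound or regularity of the limit is needed, and the minimizers of denoising and inpainting problems converge. We also prove that the usual staggered grid curvature does not have this property for any vanishing smoothing parameter: on a grid of spacing $h$, its truncation error cancels a fixed fraction of the bending energy of edges of width $h^{2/3}$. Smoothing without discretization is shown to give the correct limit.
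\end{abstract}

\section{Introduction}

A standard way to restore an image $u$ is to minimize the sum of a fidelity term and the Euler's elastica energy
\begin{equation}\label{eq:J}
J(u)=\int\Big(a+b\Big(\nabla\cdot\frac{\nabla u}{|\nabla u|}\Big)^2\Big)|\nabla u|\dd\mathbf x,\qquad a,b>0,
\end{equation}
which charges each level line for its length and its squared curvature \cite{MM,CKS}. Fast algorithms for this problem include augmented Lagrangian methods \cite{THC}, operator splitting \cite{DGT} and the discrete gradient method of Ringholm, Lazi\'c and Sch\"onlieb \cite{RLS}. They work with finite difference substitutes for $J$, justified by Taylor expansion about a smooth image.

This justification is insufficient. The energy does not penalize steepness across level lines, so a minimizer may have edges so thin that the truncation error is as large as the curvature. What matters is whether the discrete energies $\Gamma$-converge to the relaxation $\bar J$ of $J$, since this implies convergence of minimizers.

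The relaxation was studied for sets in \cite{BDP,BM} and for images in \cite{AM,MN}. Convergence of discrete bending energies is known for polygonal curves \cite{SSW} and for triangulated graphs with a uniform Lipschitz bound \cite{GO}. Neither setting covers images, which have jumps and arbitrarily many level lines. Other works change the model, by convex relaxation \cite{BPW,CP} or by reformulation \cite{BCV,ST}. The closest analogue of our question is the modified De Giorgi conjecture, in which the bending energy is approximated by the squared gradient of a phase field perimeter. R\"oger and Sch\"atzle \cite{RS} identified that limit at smooth sets, but at nonsmooth sets it can differ from the relaxed elastica \cite{Mu}.

We prove a pixel grid version of this conjecture, for grey scale images and with no smoothness restriction (Theorem~\ref{thm:var}). The curvature is the gradient of the digital total variation of Chan, Osher and Shen \cite{COS}. The energy has exactly the form used in \cite{RLS}, with different denominators and weights, and nothing is added to it. The choice matters: the staggered scheme of \cite{RLS} does not converge to $\bar J$ (Theorem~\ref{thm:st}).

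The main difficulty is that the discrete energy gives no direct bound on the curvature of an individual level line. We first show that the variational structure yields an approximate balance of forces. This forces the set where the level lines have a given direction to contain long, nearly straight paths. Two paths with different directions cannot meet, and in the plane this is enough to recover the regularity of the level lines.

Section 2 contains the schemes, the theorems and a criterion for lower bounds. Section 3 treats the variational scheme and Section 4 the staggered one. The last section lists what remains open.

\section{The Euler's elastica problem}

Images are defined on $\Omega=(0,1)^2$ and extended by zero. Integrals over the plane and sums over the grid are taken over $Q=(-1,2)^2$. We define $J$ on $\mathcal C_c^2(\Omega)$ by \eqref{eq:J}, with integrand zero where $\nabla u=0$, and
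\[
\bar J(u)=\inf\{\liminf J(u_k):u_k\in\mathcal C^2_c(\Omega),\ u_k\to u\text{ in }L^1\}.
\]
We write $\bar J_b$ to show the dependence on $b$. The smoothed energy $J_\epsilon$ on $\mathcal C_c^2(\Omega)$ is obtained by replacing $|\nabla u|$ with $|\nabla u|_\epsilon=(|\nabla u|^2+\epsilon)^{1/2}$ in both places in \eqref{eq:J}.

\subsection{Discretization}

Let $1/h$ be an integer and $\epsilon>0$. A discrete image $\bu$ has values $u_{ij}$ at the points $(ih,jh)$, zero outside $\Omega$, and is identified with its piecewise constant extension. With forward and backward difference quotients $\delta^\pm$, set
\begin{equation}\label{eq:Jh}
J_{h,\epsilon}(\bu)=h^2\sum_{i,j}(a+b\kappa_{ij}^2)G_{ij},\qquad
\kappa_{ij}=\delta_x^+\frac{\delta_x^-u_{ij}}{w_{i-\frac12,j}}+\delta_y^+\frac{\delta_y^-u_{ij}}{w_{i,j-\frac12}}.
\end{equation}
We consider two choices of $G$ and $w$. In both, $w_{i,j-\frac12}$ is defined by exchanging the axes. The \emph{staggered scheme} $J^{\rm st}_{h,\epsilon}$ of \cite{RLS} has
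\begin{gather*}
G_{ij}^2=(\delta_x^-u_{ij})^2+(\delta_y^-u_{ij})^2+\epsilon,\qquad
w_{i-\frac12,j}^2=(\delta_x^-u_{ij})^2+(\delta_y^*u_{ij})^2+\epsilon,\\
\delta_y^*u_{ij}=(u_{i,j+1}+u_{i-1,j+1}-u_{i,j-1}-u_{i-1,j-1})/(4h).
\end{gather*}
The \emph{variational scheme} $J^{\rm var}_{h,\epsilon}$ has
\begin{equation}\label{eq:var}
G_{ij}^2=\frac12\sum_\pm\big((\delta_x^\pm u_{ij})^2+(\delta_y^\pm u_{ij})^2\big)+\epsilon,\qquad
\frac2{w_{i-\frac12,j}}=\frac1{G_{i-1,j}}+\frac1{G_{ij}}.
\end{equation}
For this choice $-\kappa_{ij}$ is the derivative of $\sum G$ with respect to $u_{ij}$, as in \cite{COS}. Both energies are smooth sums of local terms, so the algorithms of \cite{RLS} can be run on either.

\subsection{Convergence}

Recall that $F_k$ $\Gamma$-converges to $\bar J$ if $\liminf F_k(u_k)\ge\bar J(u)$ whenever $u_k\to u$ in $L^1$, and every $u$ has a \emph{recovery sequence} $u_k\to u$ with $\limsup F_k(u_k)\le\bar J(u)$.

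\begin{assumption}\label{ass}
We have $h_k\to0$ and $\epsilon_k\to0$. The fidelity terms are $d_k(u)=\int\Lambda_k|u-g_k|^p$ and $d(u)=\int\Lambda|u-g|^p$, where $1\le p<\infty$, $g_k\to g$ in $L^p$, and the weights $\Lambda_k\ge0$ are uniformly bounded and converge almost everywhere to $\Lambda$.
\end{assumption}

This covers denoising, where $\Lambda$ is constant, and inpainting, where $\Lambda$ vanishes on the damaged region.

\begin{theorem}\label{thm:var}
If Assumption~\ref{ass} holds and $\epsilon_k\le h_k^3$, then $J^{\rm var}_{h_k,\epsilon_k}$ $\Gamma$-converges to $\bar J$. The minimum of $d_k+J^{\rm var}_{h_k,\epsilon_k}$ converges to that of $d+\bar J$. Every sequence of minimizers is precompact in $L^1$, and its limit points minimize $d+\bar J$.
\end{theorem}

\begin{theorem}\label{thm:st}
If Assumption~\ref{ass} holds, every $u$ with $\bar J(u)<\infty$ is the $L^1$ limit of uniformly bounded $\bu_k$ with
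\[
\limsup J^{\rm st}_{h_k,\epsilon_k}(\bu_k)\le\bar J_{74b/75}(u)\le(1-\vartheta)\bar J(u),\qquad\vartheta=\frac{2b}{75(a+2b)}.
\]
Moreover, let $p=2$ and $0\ne g\in L^2(\Omega)$. For an interval of constant weights $\Lambda$, the only minimizer of $d+\bar J$ is $0$, and no subsequence of minimizers of $d_k+J^{\rm st}_{h_k,\epsilon_k}$ converges to it.
\end{theorem}

The failure comes from the grid, as the next result shows.

\begin{theorem}\label{thm:eps}
As $\epsilon\to0$, $J_\epsilon$ $\Gamma$-converges to $\bar J$.
\end{theorem}

\subsection{Approximation by level lines}

We reduce $\bar J$ to finite systems of curves. The approach comes from \cite{BDP,BM,MN}, and the use of an auxiliary direction field from \cite{BCV,GO}.

\begin{definition}
A cartoon is a finite sum $v=\sum c_\gamma\mathbf 1_{\operatorname{int}\gamma}$ over disjoint smooth Jordan curves in $\Omega$. Its energy is $\E(v)=\sum|c_\gamma|\int_\gamma(a+b\varkappa^2)\dd s$, where $\varkappa$ is the curvature. The $L^1$ relaxation of $\E$ is $\bar\E$.
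\end{definition}

Since $\int_\gamma|\varkappa|\dd s\ge2\pi$,
\begin{equation}\label{eq:sup}
4\pi\sqrt{ab}\,\sum|c_\gamma|\le\E(v).
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $S$ be a finite union of circles, and let injective maps $\gamma_k:S\to\R^2$ converge in $W^{1,\infty}$ to an immersion $\gamma\in W^{2,2}$. Given $\tau>0$, for large $k$ there is an injective map uniformly $\tau$-close to $\gamma_k$ which parametrizes smooth curves of total energy at most $\tau+\int_\gamma(a+b\varkappa^2)\dd s$.
\end{lemma}

\begin{proof}
The branches of $\gamma$ through a point have a common tangent, since a transversal crossing would persist for $\gamma_k$. So in suitable coordinates centred at this point, $\gamma$ meets a square $(-3r,3r)^2$ in finitely many graphs of functions $\phi$ on $(-3r,3r)$, with $|\phi|<r/4$. Cover $\gamma(S)$ by finitely many of the squares $(-r/2,r/2)^2$.

For one square, choose a smooth $0\le\chi\le1$ supported in $(-2r,2r)$ and equal to $1$ on $[-r,r]$, and a nonnegative mollifier $\eta$ with small support. A map $W^{1,\infty}$-close to $\gamma$ meets $(-2r,2r)^2$ in graphs. Replace each by $(1-\chi)\phi+\chi(\phi*\eta)$, moving points vertically. This preserves the strict order of the graphs, and hence injectivity. For fixed $\eta$ it preserves $W^{1,\infty}$ convergence, and over $(-r,r)$ it turns this into smooth convergence of smooth graphs. Wherever the curves already converged smoothly as graphs, they still do. As $\eta$ concentrates, the change to a fixed $W^{2,2}$ map tends to zero in $W^{2,2}$.

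Treat the squares in turn, choosing each $\eta$ so that the limit stays close to $\gamma$ in $W^{2,2}$. The modified curves then converge smoothly everywhere, to a limit whose energy is as close as we wish to that of $\gamma$.
\end{proof}

\begin{lemma}\label{lem:level}
Let $U_k\to u$ in $L^1$ be Lipschitz and vanish outside $\Omega$. Suppose that for almost every $\lambda$, the set $\{U_k=\lambda\}$ is a finite union of disjoint piecewise $\mathcal C^1$ Jordan curves $\gamma$, across which $U_k-\lambda$ changes sign. Parametrize them by arc length, and let each carry a vector field $m\in W^{1,2}$. Let $\ell_k\to0$, and let $\omega_k(\lambda)$ be the supremum of $\|m-\gamma'\|_\infty$ over the curves of level $\lambda$ longer than $\ell_k$. If $\omega_k\to0$ in measure, then
\[
\bar\E(u)\le\liminf\int_\R e_k(\lambda)\dd\lambda,\qquad e_k(\lambda)=\int_{\{U_k=\lambda\}}(a+b|m'|^2)\dd s.
\]
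\end{lemma}

\begin{proof}
We may assume $\int e_k\to E<\infty$. Fix $N$. For $-N^2\le j<N^2$, choose a level $\lambda_{kj}\in I_j=(j/N,(j+1)/N)$ such that $\omega_k(\lambda_{kj})\to0$ and $e_k(\lambda_{kj})\le N\int_{I_j}e_k+o(1)$. Set
\[
v_k=\frac1N\sum_{j\ge0}\mathbf 1_{\{U_k>\lambda_{kj}\}}-\frac1N\sum_{j<0}\mathbf 1_{\{U_k<\lambda_{kj}\}}=\frac1N\sum_\gamma\pm\mathbf 1_{\operatorname{int}\gamma}.
\]
This is within $1/N$ of the truncation of $U_k$ at $\pm N$. The curves have total length at most a constant $L$. By the isoperimetric inequality, discarding those shorter than a fixed $\ell$ changes $v_k$ by at most $L\ell$ in $L^1$.

Along a subsequence, the number of remaining curves is constant and their lengths converge. With constant speed parametrization, their fields $m$ converge weakly in $W^{1,2}$ and hence uniformly. Thus the curves converge in $W^{1,\infty}$ to a $W^{2,2}$ immersion of energy at most $NE$. Apply Lemma~\ref{lem:smooth}, and shrink by a factor $1-O(\tau)$ to fit the curves into $\Omega$. Winding numbers change only within distance $O(\tau)$ of the curves, so the $L^1$ error is $O(\tau)$. The resulting cartoon has energy at most $E+O(\tau)$. Let $\tau\to0$, $\ell\to0$ and $N\to\infty$, in this order.
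\end{proof}

\begin{lemma}\label{lem:upper}
\emph{(i)} If $|\nabla^2u|^2\le M|\nabla u|$ within distance $3h$ of a grid point, then the samples of $u$ satisfy $\kappa^2G\le CM$ at that point, for either scheme.

\emph{(ii)} We have $\bar J=\bar\E$. If $\bar J(u)<\infty$, then $u$ has a uniformly bounded recovery sequence for $J_\epsilon$ and for either scheme.
\end{lemma}

\begin{proof}
(i) Let $W=\sqrt\epsilon+\sup|\nabla u|$ on the disc. Then $G\le CW$, and $\nabla u$ oscillates by at most $6h\sqrt{MW}$. If $W\ge C_0Mh^2$ with $C_0$ large, all denominators $w$ are comparable to $W$, and $|\kappa|\le C\sqrt{M/W}$. Otherwise use $|\kappa|\le C/h$, which holds because $|\delta^-u/w|\le\sqrt2$.

(ii) Sard's theorem, the coarea formula and Lemma~\ref{lem:level} with $m=\gamma'$ give $\bar\E\le\bar J$. Conversely, in a cartoon $v$ replace each $\mathbf 1_{\operatorname{int}\gamma}$ by $\Phi(\operatorname{dist}_\gamma/r)$. Here the distance is signed, and $\Phi$ rises from $0$ to $1$ with $\Phi'(t)$ proportional to $(1-t^2)_+^4$. The resulting $v_r$ satisfy $v_r\to v$ and $J(v_r)\to\E(v)$ as $r\to0$, so $\bar J\le\bar\E$.

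For fixed $r$ we have $|\nabla^2v_r|^2\le M|\nabla v_r|$. The integrands of $J_\epsilon(v_r)$ and, by (i), of both discrete energies are therefore uniformly bounded. They converge almost everywhere to the integrand of $J(v_r)$. Dominated convergence and a diagonal argument give the recovery sequences, which are bounded by \eqref{eq:sup}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
Only the lower bound remains. Take a convergent sequence with bounded energy, and drop its index. The graph of $u/\sqrt\epsilon$ has area element $|\nabla u|_\epsilon/\sqrt\epsilon$ and mean curvature $H=\nabla\cdot(\nabla u/|\nabla u|_\epsilon)$. It is flat outside a compact set, so its Gauss curvature has integral zero. Hence its second fundamental form $A$ satisfies $\int|A|^2|\nabla u|_\epsilon=\int H^2|\nabla u|_\epsilon$.

Let $m=\nabla^\perp u/|\nabla u|_\epsilon$, the rotated horizontal part of the unit normal. Along level lines $|m'|\le|A|$, so $\int e\dd\lambda\le J_\epsilon(u)$. Also $|m-\gamma'|=1-|m|$ and $\int(1-|m|)|\nabla u|\le\sqrt\epsilon$. Outside a set of levels of measure $\epsilon^{1/6}+C/N$, we thus have $\int(1-|m|)\dd s\le\epsilon^{1/3}$ and $\int|m'|^2\dd s\le N$. If $1-|m|\ge\tau$ somewhere on a curve of such a level longer than $\epsilon^{1/4}$, then $1-|m|\ge\tau/2$ on an arc of length $\min\{\epsilon^{1/4},\tau^2/(4N)\}$. This is impossible for small $\epsilon$. So Lemma~\ref{lem:level} applies with $\ell=\epsilon^{1/4}$.
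\end{proof}

\section{The variational scheme}

In this section $h$ is small, $\epsilon\le h^3$ and $J^{\rm var}_{h,\epsilon}(\bu)\le E$. Constants depend only on $a$, $b$ and $E$. We write $U$ and $\rho$ for the bilinear interpolants of $\bu$ and $G$.

\subsection{Balance of forces}

The next lemma replaces the grid by a vector field $\bt$ that is nearly tangent to the level lines. The function $\xi$ measures the local error.

\begin{lemma}\label{lem:force}
There are a Lipschitz field $\bt$, with $|\bt|\le1$ and support within distance $2h$ of $\Omega$, a field $\mathbf f$, and functions $0\le\xi\le C$ and $\bar\rho\ge\rho$, constant on grid squares, such that
\begin{gather}
\int\bar\rho\le C,\qquad\int\xi^2\bar\rho\le Ch^{4/3},\qquad\int|\mathbf f|^2\rho\le h^2\sum\kappa^2G,\label{eq:a}\\
h|\nabla\bt|+1-|\bt|\le\xi,\qquad|\nabla^\perp U-\rho\bt|+\bar\rho-\rho\le\sqrt\xi\,\bar\rho,\qquad|\nabla U|\le2\rho.\label{eq:b}
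\end{gather}
For every Lipschitz field $Y$ supported in $[-\frac12,\frac32]^2$,
\begin{equation}\label{eq:c}
\Big|\int\rho\,\big(\bt\cdot(\nabla Y)\bt-\mathbf f\cdot Y\big)\Big|\le C\int\Big(\xi|\nabla Y|+\frac{\xi^2}h|Y|\Big)\bar\rho.
\end{equation}
\end{lemma}

\begin{proof}
Rescale the grid to $\mathbb Z^2$. In this proof we write $G$ for $hG$ and $K$ for $h\kappa$, so that $\sum G\le C/h$ and $\sum K^2G\le Ch$. In the coordinate direction $e_i$, let $D_i$ be the central difference quotient, $\Delta_i$ the second difference and $M_i=1+\Delta_i/2$. By \eqref{eq:var}, $G=|\Xi|$, where
\[
\Xi=\big(D_1u,D_2u,\tfrac12\Delta_1u,\tfrac12\Delta_2u,h\sqrt\epsilon\big).
\]
Write $\nu=\Xi/G=(p_1,p_2,q_1,q_2,\nu_0)$. Since $-K$ is the gradient of $\sum G$, every grid function $\varphi$ satisfies
\begin{equation}\label{eq:weak}
-\sum K\varphi=\sum\sum_i\big(p_iD_i\varphi+\tfrac12q_i\Delta_i\varphi\big).
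\end{equation}

\emph{Global estimates.} Taking $\varphi=\Delta_1u+\Delta_2u$ and summing by parts gives
\[
P:=\frac12\sum_{x,i}\big(G(x)+G(x+e_i)\big)|\nu(x+e_i)-\nu(x)|^2=2\sum KG(q_1+q_2).
\]
The edge differences are
\begin{equation}\label{eq:edge}
a_i(x):=u(x+e_i)-u(x)=[G(p_i+q_i)](x)=[G(p_i-q_i)](x+e_i).
\end{equation}
So $|a_i(x)|\le\sqrt2\min\{G(x),G(x+e_i)\}$ and $a_i(x)-a_i(x-e_i)=2Gq_i(x)$. Therefore
\[
2\sum Gq_i^4=-\sum_xa_i(x)\big(q_i^3(x+e_i)-q_i^3(x)\big)\le CP^{1/2}\Big(\sum Gq_i^4\Big)^{1/2},
\]
and $\sum G|q|^4\le CP$. This step is a discrete form of an integration by parts in \cite{LV}. H\"older's inequality now gives
\[
P\le C\Big(\sum K^2G\Big)^{1/2}\Big(\sum G\Big)^{1/4}P^{1/4},\qquad\text{so}\qquad P\le Ch^{1/3}.
\]
Also $\sum G\nu_0^4\le Ch^{-2}h\sqrt\epsilon\le Ch^{1/2}$. In total,
\begin{equation}\label{eq:omega}
\sum\omega\le Ch^{1/3},\qquad\omega(x):=G(x)\Big(|q(x)|^4+\nu_0(x)^4+\sum_{|y-x|=1}|\nu(y)-\nu(x)|^2\Big).
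\end{equation}

\emph{Local estimates.} Suppose $\omega(x)\le\tau^2G(x)$ with $\tau$ small. We claim that $G(y)=(1+O(\sqrt\tau))G(x)$ at the four neighbours $y$ of $x$. By symmetry assume $|p_1(x)|\ge1/2$. For $y=x\pm e_1$ the claim follows from \eqref{eq:edge}. For $y=x+e_2$ it then follows from $a_1(x+e_2)=a_1(x)+a_2(x+e_1)-a_2(x)$, and $y=x-e_2$ is the mirror image.

For a grid square, let $\mathcal N$ be the concentric block of $20\times20$ nodes, and set
\[
\bar G=\max_{\mathcal N}G,\qquad\xi^2=\min\Big\{1,\sum_{\mathcal N}\omega/\bar G\Big\}.
\]
If $\xi$ is small, apply the claim step by step, starting from a node where $G=\bar G$. We obtain, for $y,y'\in\mathcal N$,
\begin{equation}\label{eq:local}
|\nu(y)-\nu(y')|+|q(y)|^2+\nu_0(y)^2\le C\xi,\qquad\bar G-G(y)\le C\sqrt\xi\,\bar G.
\end{equation}
If $\xi$ is not small, \eqref{eq:local} is trivial. Second differences of $u$ are thus $O(\sqrt\xi\,\bar G)$. Each third difference is a difference of some $\Delta_iu=2Gq_i$, and so is $O(\xi\bar G)$. Finally, $G(y)-\nu(x)\cdot\Xi(y)=\frac12G(y)|\nu(y)-\nu(x)|^2$ gives
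\begin{equation}\label{eq:DG}
\nu\cdot D_j\Xi=D_jG+O(\xi^2\bar G),\qquad\Delta_iG=\nu\cdot\Delta_i\Xi+O(\xi^2\bar G)=O(\xi\bar G).
\end{equation}

\emph{The identity.} Let $z_j=D_ju=Gp_j$, and take $\varphi=X\cdot z$ in \eqref{eq:weak}. The discrete product rules give
\[
-\sum KG\,p\cdot X=\sum\Big\{\sum_jX_j\,\nu\cdot D_j\Xi+\sum_{i,j}\big(S_{ij}D_iX_j+\tfrac12T_{ij}\Delta_iX_j\big)\Big\},
\]
where $S_{ij}=p_iM_iz_j+q_iD_iz_j$ and $T_{ij}=p_iD_iz_j+q_iM_iz_j$. By the local estimates, $S_{ij}=Gp_ip_j+O(\xi\bar G)$, and first differences of $T_{ij}$ are $O(\xi\bar G)$. Use \eqref{eq:DG}, and sum the first and last terms by parts. With $F_{ij}=G(\delta_{ij}-p_ip_j)$ and $\delta X$ denoting the edge differences of $X$,
\begin{equation}\label{eq:discrete}
\sum KG\,p\cdot X=\sum\sum_{i,j}F_{ij}D_iX_j+\sum O\big(\xi\bar G|\delta X|+\xi^2\bar G|X|\big).
\end{equation}

Let $\mathcal I$ denote bilinear interpolation, and let $X(x)$ be the integral of $Y$ against the bilinear basis function at $x$. Then $\sum F_{ij}D_iX_j=\int\tilde F_{ij}\,\partial_iY_j$, where $\tilde F_{ij}(y)$ is the mean of $\mathcal IF_{ij}$ over the segment from $y-e_i$ to $y+e_i$. By \eqref{eq:local} and \eqref{eq:DG}, $\Delta_iF_{ij}=O(\xi\bar G)$. Hence, with $\bt=(\mathcal Ip)^\perp$,
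\[
\tilde F=\mathcal IF+O(\xi\bar G)=(\mathcal IG)\,\bt\otimes\bt+O(\xi\bar G).
\]
The left side of \eqref{eq:discrete} is $\int\mathcal I(KGp)\cdot Y$, and $|\mathcal I(KGp)|^2\le\mathcal I(K^2G)\,\mathcal IG$.

Return to the original scale, with $\mathbf f=\mathcal I(KGp)/(h\,\mathcal IG)$ and $\bar\rho=\bar G/h$, and multiply $\xi$ by a constant. Then \eqref{eq:discrete} gives \eqref{eq:c}, \eqref{eq:omega} gives \eqref{eq:a}, and \eqref{eq:edge} and \eqref{eq:local} give \eqref{eq:b}.
\end{proof}

\subsection{Paths of nearly constant direction}

Write $\be=\bt/|\bt|=(\cos\theta,\sin\theta)$, with $\be=(1,0)$ where $\bt=0$.

\begin{definition}
For $R>0$, let $\beta_R(x)$ be the infimum of those $\delta\in(0,1)$ for which there is a path on which
\[
\bt(z)\ne0,\qquad|\be(z)-\be(x)|<\delta,\qquad|(z-x)\wedge\be(x)|<\delta R,
\]
and along which $(z-x)\cdot\be(x)$ passes from below $-R$ to above $R$. If there is no such $\delta$, or if $\bt(x)=0$, set $\beta_R(x)=1$.
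\end{definition}

Such paths constrain each other. If $|x'-x|\le R/4$, then
\begin{equation}\label{eq:cross}
|\be(x')\wedge\be(x)|\le8\max\{\beta_R(x),\beta_R(x')\}+\frac4R|(x'-x)\wedge\be(x)|.
\end{equation}
Indeed, suppose that the left side exceeds $8\delta+4|(x'-x)\wedge\be(x)|/R$ for some $\delta$ larger than both values of $\beta_R$. Shorten each path so that it joins the short sides of its $2R\times2\delta R$ rectangle. Points $z$ of the second path with $|(z-x')\cdot\be(x')|\ge R/4$ lie outside the strip containing the first rectangle, on opposite sides for the two signs. Its other points are within distance $R$ of $x$. So the second path crosses the first rectangle between its long sides, and meets the first path. This gives $|\be(x')-\be(x)|<2\delta$, a contradiction.

We now show that the paths exist at most points. The test fields have the form of the entropies used for the eikonal equation in \cite{DKMO}.

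\begin{lemma}\label{lem:paths}
For $R\ge h$ and $0<\delta\le1$,
\[
\int_{\{\beta_R>\delta\}}\rho\le C\,B(R,\delta),\qquad B(R,\delta):=R^2\delta^{-2}+Rh^{1/3}\delta^{-4}.
\]
\end{lemma}

\begin{proof}
It is enough to treat $\{\beta_R>90\delta\}$ for $\delta\le1/10$. The set where $|\bt|<3/4$ contributes at most $Ch^{4/3}$.

Choose angles $\theta_0$ with spacing between $\delta/2$ and $\delta$. For each, tile the plane by $2R\times2\delta R$ rectangles with long side in the direction $\theta_0$. For one tile, take coordinates $(\hat x,\hat y)$ in which it is $[-1,1]^2$, with $\hat x$ increasing in that direction, and let $\hat\theta=(\theta-\theta_0)/\delta$. Define subsets of the plane by
\[
T=\{|\hat x|,|\hat y|,|\hat\theta|\le1,\ |\bt|\ge\tfrac34\},\qquad
O=\{|\hat x|<4,\ |\hat y|<80,\ |\hat\theta|<3,\ |\bt|>\tfrac12\}.
\]
The sets $T$ cover $\{|\bt|\ge3/4\}$, and the open sets $O$ have bounded overlap.

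If a connected component of $O$ meets both $\{\hat x>3\}$ and $\{\hat x<-3\}$, then $\beta_R\le90\delta$ on $T$. Otherwise $O=O_+\cup O_-$, where $O_\pm$ is the union of the components on which $\pm\hat x\le3$. In this case consider
\[
\phi(x,\theta)=\big(4+\hat x-|\hat y|/10-\hat\theta^2\big)_+,\qquad\zeta=\phi^3,\qquad
Y=\mathbf 1_{O_+}\,\chi(|\bt|)\,\big(\zeta\be+\zeta_\theta\be^\perp\big),
\]
where $\chi$ is smooth, vanishes below $1/2$ and increases to $1$ at $3/4$. The field $\chi(\zeta\be+\zeta_\theta\be^\perp)$ vanishes on $\{\hat x<4\}\setminus O$, which contains $\partial O_+$. So $Y$ is Lipschitz, and on $O_+$
\[
|Y|\le C\chi\phi^2/\delta,\qquad|\nabla Y|\le C\delta^{-2}\big(\xi/h+\chi\phi/R\big).
\]
In $\be\cdot(\nabla Y)\be$ the two terms containing $\nabla\theta$ cancel. For fixed $\theta$ we have $\be\cdot\nabla_x\phi\ge(\cos3\delta-0.3)/R\ge1/(2R)$ where $\phi>0$. Also $\chi'\ne0$ only where $\xi\ge1/4$. Hence, on $O_+$,
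\[
\bt\cdot(\nabla Y)\bt\ge\frac{3\chi\phi^2}{8R}-C\frac{\xi^2}h.
\]
Insert this in \eqref{eq:c}. Young's inequality, and the bound $\bar\rho\le2\rho$ where $\xi\le1/4$, give
\[
|\mathbf f||Y|\le\frac{\chi\phi^2}{8R}+\frac{CR}{\delta^2}|\mathbf f|^2,\qquad
C\frac{\xi\chi\phi}{\delta^2R}\bar\rho\le\frac{\chi\phi^2}{8R}\rho+\frac{C'\xi^2}{\delta^4R}\bar\rho.
\]
Since $\chi\phi^2\ge1$ on $T$ and $R\ge h$, we conclude that
\[
\int_{T\cap O_+}\rho\le C\int_O\Big(\frac{R^2}{\delta^2}|\mathbf f|^2\rho+\frac R{h\delta^4}\xi^2\bar\rho\Big).
\]
Replacing $\hat x$ by $-\hat x$ and $Y$ by $-Y$ gives the same bound for $O_-$. Sum over all tiles and angles, and use \eqref{eq:a}.
\end{proof}

\subsection{Regularity of the level lines}

Almost every level set of $U$ is a finite union of disjoint piecewise smooth Jordan curves. Parametrize each by arc length in the direction $\nabla^\perp U$, and extend periodically. Define a measure on parametrized curves by
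\[
\int F\dd\sigma=\int_\R\sum_{\gamma\subset\{U=\lambda\}}\int_0^{\operatorname{length}\gamma}F\big(\gamma(s+\cdot)\big)\dd s\dd\lambda.
\]
It is invariant under shifts of the parameter. By the coarea formula, the distribution of $\gamma(0)$ is $|\nabla U|\dd\mathbf x$. We abbreviate $\bt(\gamma(r))$ to $\bt_r$, and likewise for other functions. By \eqref{eq:b},
\begin{equation}\label{eq:tangent}
|\gamma'(r)-\bt_r|\le C\sqrt{\xi_r},\qquad|\be_r-\bt_r|\le\xi_r,\qquad|\bt_r-\bt_0|\le\frac1h\int_0^r\xi_s\dd s.
\end{equation}

\begin{lemma}\label{lem:reg}
For $0<r\le1$ and $0<\delta\le2$,
\[
\sigma\{|\bt_r-\bt_0|>\delta\}\le C\big(r^2\delta^{-2}+r\min\{r,h\}^{1/4}\delta^{-4}\big).
\]
In particular, $\int|\bt_r-\bt_0|^5\dd\sigma\le Cr^{5/4}$.
\end{lemma}

\begin{proof}
For $r\le h$, \eqref{eq:tangent}, \eqref{eq:a} and Chebyshev's inequality give the bound $Cr^2h^{-2/3}\delta^{-2}$, which suffices. Let $r\ge h$ and $\delta\le1$.

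We first estimate $\alpha(s)=|\be_s\wedge\be_0|$. Apply \eqref{eq:cross} with $R=8r$, and write $\beta=\beta_R$. For $0\le s\le r$,
\[
\alpha(s)\le8\beta_0+8\beta_s+\frac1{2r}\int_0^r\big(\alpha(s')+C\sqrt{\xi_{s'}}\big)\dd s'.
\]
Subtract $\delta$, take positive parts and integrate against $\sigma$. By shift invariance, the finite quantity $Z=\sup_{s\le r}\int(\alpha(s)-\delta)_+\dd\sigma$ satisfies
\[
Z\le\frac Z2+\int\Big(2\big(8\beta_0-\tfrac\delta6\big)_++\big(C\sqrt{\xi_0}-\tfrac\delta6\big)_+\Big)\dd\sigma\le\frac Z2+C\delta B(r,\delta).
\]
Here we used Lemma~\ref{lem:paths} and $\sigma\{\sqrt{\xi_0}>y\}\le Ch^{4/3}y^{-4}$. With $\delta/2$ in place of $\delta$, this gives
\begin{equation}\label{eq:alpha}
\sigma\{\alpha(r)>\delta\}\le CB(r,\delta).
\end{equation}

It remains to control reversals of direction. Let $A(r)=\sigma\{\be_r\cdot\be_0\le0\}$. Two turns of at most $30^\circ$ do not make a right angle, so \eqref{eq:alpha} with $\delta=1/2$ yields
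\[
A(2r)\le2A(r)+C(r^2+rh^{1/3}).
\]
For $h\le r<2h$ we have $A(r)\le Ch^{4/3}$ by \eqref{eq:tangent}. Summing over dyadic scales gives $A(r)\le C(r^2+rh^{1/3}\log(1/h))$. Together with \eqref{eq:alpha} and $|\be-\bt|\le\xi$, this proves the first claim. The second follows by integrating in $\delta$.
\end{proof}

The constant in Lemma~\ref{lem:reg} is not sharp. To recover the correct constant, we need to know that overlapping curves cannot cancel each other's curvature. For rectifiable varifolds this is the locality property studied in \cite{LM}. We need it for a continuum of curves.

\begin{lemma}\label{lem:local}
Let $\sigma_*$ be a finite shift invariant measure on unit speed curves in $\mathcal C^1(\R,\R^2)$, with $\int\!\int_0^1|\gamma''|\dd s\dd\sigma_*<\infty$ and almost all curves in $W^{2,1}_{\rm loc}$. Suppose that whenever two arcs of curves in its support are graphs over the same segment, one lies weakly above the other. Then $\gamma''(0)=H(\gamma(0))$ almost everywhere, for some Borel field $H$.
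\end{lemma}

\begin{proof}
For a segment $I$ with rational endpoints, let $\mathcal O_I$ be the set of curves whose arc through $\gamma(0)$ is the graph of a $\mathcal C^1$ function $\phi$ over $I$. Two curves in the support with the same $\gamma(0)$ are tangent there, so they belong to a common $\mathcal O_I$. It therefore suffices to prove the claim on each $\mathcal O_I$.

Let $x\in I$ be the abscissa of $\gamma(0)$. By shift invariance, $(x,\phi)$ has distribution $(1+\phi'(x)^2)^{1/2}\dd x\dd\pi(\phi)$, where $\pi$ is a finite measure on a totally ordered family of continuous functions. The order embeds in $\R$ by $\phi\mapsto\int_I\phi$. So for fixed $x$, only countably many of the fibres $\{\phi:\phi(x)=y\}$ have more than one element.

Two $W^{2,1}$ functions have the same first and second derivatives almost everywhere on the set where they agree. By Fubini's theorem, for almost every $x$ the pair $(\phi'(x),\phi''(x))$ is then $\pi$-essentially constant on each fibre of positive measure. The remaining fibres with more than one element form a $\pi$-null set. Hence the curvature vector is determined by $(x,\phi(x))$ almost everywhere.
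\end{proof}

\subsection{Passing to the limit}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Lemma~\ref{lem:upper} provides recovery sequences. For the lower bound, let $\bu_k\to u$ have bounded energy. Then $U_k\to u$ as well, since $\|U_k-\bu_k\|_{L^1}\le Ch_k$. Pass to a subsequence along which the lower limit of the energy is attained and
\[
h_k^2\sum G\to L,\qquad h_k^2\sum\kappa^2G\to W.
\]
We must show that $\bar J(u)\le aL+bW$.

\emph{The limit curves.} By Lemma~\ref{lem:reg} and Kolmogorov's criterion, the distributions of $(\gamma,\bt\circ\gamma)$ under $\sigma_k$ are tight for locally uniform convergence. Take a convergent subsequence. By \eqref{eq:tangent} and \eqref{eq:a}, the limit is the distribution of $(\gamma,\gamma')$ under a shift invariant measure $\sigma_*$ on unit speed curves. The distribution $\mu$ of $\gamma(0)$ is the limit of $\rho_k\dd\mathbf x$, and has mass $L$.

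Lemma~\ref{lem:reg} gives $\sigma_*\{|\gamma'(r)-\gamma'(0)|>\delta\}\le Cr^2/\delta^2$, and so
\[
\int|\gamma'(r)-\gamma'(0)|^{3/2}\dd\sigma_*\le Cr^{3/2}.
\]
Thus almost all curves lie in $W^{2,3/2}_{\rm loc}$, with $\int\!\int_0^1|\gamma''|^{3/2}\dd s\dd\sigma_*<\infty$.

Every curve in the support of $\sigma_*$ is a locally uniform limit of level curves of the $U_k$. Suppose that two arcs were graphs over the same segment whose difference changes sign. The approximating level curves would then intersect, and so be shifts of one another. The two arcs would coincide, a contradiction. Lemma~\ref{lem:local} therefore gives $\gamma''(0)=H(\gamma(0))$.

\emph{The sharp bound.} Apply \eqref{eq:c} to a fixed smooth $Y$. The right side tends to zero by \eqref{eq:a}. Moreover, by shift invariance,
\[
\lim_k\int\rho_k\,\bt\cdot(\nabla Y)\bt=\int\gamma'(0)\cdot\nabla Y(\gamma(0))\gamma'(0)\dd\sigma_*=-\int H\cdot Y\dd\mu.
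\]
The Cauchy--Schwarz inequality and \eqref{eq:a} give $|\int H\cdot Y\dd\mu|\le W^{1/2}\|Y\|_{L^2(\mu)}$. Hence $\int|\gamma''(0)|^2\dd\sigma_*=\int|H|^2\dd\mu\le W$.

\emph{Return to the level lines.} For each fixed $r$ it follows that
\[
\lim_kr^{-2}\int|\bt_r-\bt_0|^2\dd\sigma_k=r^{-2}\int|\gamma'(r)-\gamma'(0)|^2\dd\sigma_*\le W.
\]
Choose $r_k\to0$ so slowly that the upper limit is still at most $W$ with $r=r_k$. On each level curve of $U_k$, let $m(s)$ be the mean of $\bt$ over $[s,s+r_k]$. In the notation of Lemma~\ref{lem:level}, $\limsup\int e_k\le aL+bW$.

To check that $\omega_k\to0$ in measure, set
\[
N_k(\lambda)=\int_{\{U_k=\lambda\}}\int_0^1|\bt_{s+r}-\bt_s|^5\,r^{-17/8}\dd r\dd s.
\]
Lemma~\ref{lem:reg} gives $\int N_k\dd\lambda\le C$. The embedding $W^{9/40,5}\subset\mathcal C^{0,1/40}$ and \eqref{eq:tangent} give
\[
\omega_k(\lambda)\le CN_k(\lambda)^{1/5}r_k^{1/40}+C\sup_{\{U_k=\lambda\}}\sqrt\xi.
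\]
On a grid square, $U_k$ oscillates by at most $Ch_k\bar\rho$. By \eqref{eq:a}, the levels meeting $\{\xi>\tau\}$ therefore have measure at most $Ch_k^{1/3}/\tau^2$. So Lemmas~\ref{lem:level} and \ref{lem:upper} give $\bar J(u)\le aL+bW$.

\emph{Minimizers.} The discrete energies are continuous and control the total variation. Since images vanish outside $\Omega$, minimizers exist and are precompact in $L^1$. The fidelity terms satisfy the lower bound by Fatou's lemma, and converge along uniformly bounded recovery sequences. So $d_k+J^{\rm var}_{h_k,\epsilon_k}$ $\Gamma$-converges to $d+\bar J$, and the remaining claims follow.
\end{proof}

\section{Effect of the truncation error on the staggered scheme}

By \eqref{eq:c}, the truncation error of the variational scheme exerts no net force on an edge in the limit. For the staggered scheme, an edge with an asymmetric profile experiences a net force, which can be directed against its curvature.

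\begin{lemma}\label{lem:profile}
Let $\langle t\rangle=(1+t^2)^{1/2}$. There are smooth probability densities $0<\psi\le C\langle t\rangle^{-2}$ on $\R$, with $|\psi^{(j)}|\le C_j\psi\langle t\rangle^{-j}$ for all $j$, for which
\[
A=\int\Psi\psi,\qquad B=\int\Psi^2\psi,\qquad\text{where }\Psi=(\psi''/\psi)',
\]
have $A^2/B$ arbitrarily close to $2/75$. The sign of $A$ can be prescribed.
\end{lemma}

\begin{proof}
For $\psi_0=\exp(2t-e^t)$ and $y=e^t$, we have $\psi_0\dd t=ye^{-y}\dd y$ and $\Psi=2y^2-5y$. So $A=12-10=2$ and $B=480-480+150=150$. The densities $(\psi_0+\tau\langle t\rangle^{-2})/(1+\pi\tau)$ satisfy the required bounds. Their $A$ and $B$ converge as $\tau\to0$ by dominated convergence, because
\[
\Psi^2\psi\le C\big(|\psi'''|^2/\psi+|\psi''|^3/\psi^2+|\psi'|^6/\psi^5\big)
\]
and each term on the right is subadditive in $\psi$. Reflecting $\psi$ changes the sign of $A$.
\end{proof}

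\begin{proof}[Proof of Theorem~\ref{thm:st}]
By Lemma~\ref{lem:upper} with $74b/75$ in place of $b$, and a diagonal argument, it suffices to approximate cartoons. Their curves have disjoint neighbourhoods, and a factor $c_\gamma$ only rescales the energy and $\epsilon$. So we consider $\mathbf 1_{\operatorname{int}\gamma}$, and drop the index $k$.

\emph{The edge.} Let $\varphi$ be the signed distance to $\gamma$, positive inside, multiplied by a smooth positive function. Set $n=\nabla\varphi/|\nabla\varphi|$, $\varkappa=\nabla\cdot n$ and $r=h^{2/3}$. We sample the image $F(\varphi)$, where $F(-\infty)=0$ and
\[
F'(y)=v(y):=\chi(y)^2\big(r^{-1}\psi(y/r)+\sqrt\epsilon\,\ell(y)^{-1/2}\big),\qquad\ell(y)=(y^2+r^2)^{1/2}.
\]
Here $\chi$ is a fixed smooth cutoff with small support, equal to $1$ on $[-2y_0,2y_0]$. The images are bounded and converge to $\mathbf 1_{\operatorname{int}\gamma}$. On $\{|\varphi|\ge y_0\}$, Lemma~\ref{lem:upper}(i) applies with $M=C(r+\sqrt\epsilon)$, so the energy there tends to zero.

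\emph{The truncation error.} On $\{|\varphi|\le2y_0\}$ we have $|v^{(j)}|\le C_jv\ell^{-j}$ and $h/\ell\le h^{1/3}$. At the point $((i-\frac12)h,jh)$, Taylor expansion gives
\[
(\delta_x^-u_{ij},\delta_y^*u_{ij})=\nabla u+h^2\big(\tfrac1{24}u_{xxx},\ \tfrac16u_{yyy}+\tfrac18u_{xxy}\big)+O(h^4v\ell^{-4}).
\]
The leading part of $\nabla^3u$ is $v''|\nabla\varphi|^3n\otimes n\otimes n$. With $\epsilon$ omitted from $w$, the flux $\delta_x^-u/w$ therefore equals
\[
n_1-h^2|\nabla\varphi|^2\,\frac{v''}v\,n_1n_2^2\Big(\frac{n_1^2}{12}+\frac{n_2^2}6\Big),
\]
up to a term whose difference quotients are $O(h^2\ell^{-2}+h^3\ell^{-4})=O(h^{1/3})$. The other flux is obtained by exchanging $n_1$ and $n_2$. The derivative of $z\mapsto z/|z|_\epsilon-z/|z|$ is $O(\epsilon/|z|^3)$, so restoring $\epsilon$ gives
\begin{equation}\label{eq:trunc}
\kappa=\varkappa-c\,h^2(v''/v)'+O\big(h^{1/3}+\epsilon v^{-2}\ell^{-1}\big),\qquad c=\tfrac14n_1^2n_2^2|\nabla\varphi|^3.
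\end{equation}

We have $G=(1+O(h^{1/3}))|\nabla u|+O(\sqrt\epsilon)\le Cv$. The last error in \eqref{eq:trunc} is negligible in the energy, since
\[
\int_{-y_0}^{y_0}\epsilon^2v^{-3}\ell^{-2}\dd y\le\sqrt\epsilon\int_{-y_0}^{y_0}\ell^{-1/2}\dd y\to0.
\]
In the variable $t=y/r$, the measure $v\dd y$ converges in total variation to $\psi\dd t$, and $h^2(v''/v)'$ converges boundedly to $\Psi(t)$. These functions vary on the scale $\ell\gg h$, so sums may be replaced by integrals. By the coarea formula, the energy tends to
\[
\int_\gamma\Big(a+b\int(\varkappa-c\Psi)^2\psi\dd t\Big)\dd s=\int_\gamma\big(a+b(\varkappa^2-2Ac\varkappa+Bc^2)\big)\dd s.
\]

\emph{The gain.} The values of $|\nabla\varphi|$ on $\gamma$ are at our disposal, and $\varkappa=0$ almost everywhere on $\{n_1n_2=0\}$. So $c$ can approximate $(A\varkappa)_+/B$ in $L^2(\gamma)$. This lowers the energy by $bA^2B^{-1}\int_{\{A\varkappa>0\}}\varkappa^2\dd s$. For one of the two signs of $A$, this integral is at least half of $\int_\gamma\varkappa^2\dd s$. Lemma~\ref{lem:profile} now gives the first inequality of the theorem.

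A closed curve in $\Omega$ has length $L=-\int(\gamma-(\frac12,\frac12))\cdot\gamma''\dd s\le2^{-1/2}\int|\varkappa|\dd s$. Thus $L\le\frac12\int\varkappa^2\dd s$, which gives the second inequality.

\emph{Minimizers.} Let $\Lambda_*$ be the infimum of $\bar J(u)/(2\int ug)$ over all $u\in L^2$ with $\int ug>0$. It is finite, and positive by \eqref{eq:sup}. We have
\[
d(u)+\bar J(u)-d(0)=\bar J(u)-2\Lambda\int ug+\Lambda\int u^2,
\]
so $0$ is the only minimizer when $0<\Lambda\le\Lambda_*$. If also $\Lambda>(1-\vartheta)\Lambda_*$, a small multiple of a near minimizer of the quotient satisfies $d(u)+(1-\vartheta)\bar J(u)<d(0)$. The upper limit of the discrete minima is then less than $d(0)$. By Fatou's lemma, no subsequence of discrete minimizers can converge to $0$.
\end{proof}

\Rem The proof uses only the consistency of $G$, so it also applies if the backward differences in $G$ are replaced by central ones or by \eqref{eq:var}. The two curvatures are both second order accurate on smooth images with nonvanishing gradient. Order of accuracy therefore does not decide convergence.

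\section{Conclusion}

When the discrete curvature is the gradient of the digital total variation, the plain finite difference elastica energy converges to the relaxed elastica functional, together with its minimizers. The staggered curvature gives a strictly smaller limit at every nonzero image of finite energy. Preserving variational structure, which makes the time stepping of \cite{RLS} stable, thus also matters for the discretization in space.

Several questions are not settled here. Theorem~\ref{thm:var} requires $\epsilon\le h^3$, and we expect it to hold whenever $h$ and $\epsilon$ tend to zero. It concerns global minimizers with zero boundary values, and gives no rate. For the staggered scheme we have only an upper bound on the limit, and we do not claim that the factor $74/75$ is optimal. We have not compared the two schemes numerically.

\end{document}
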